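# Truthful Learning from Biased Agents by Voting and Damping: Sharp Error Bounds below One Quarter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A central system that merges local models must cope with agents who misreport to pull the global model toward their own. For uniform parameters with a common mean, the PAID mechanism of Hao and Duan keeps the learning error within 1/4 of the babbling equilibrium. For $N$ identical agents its ratio is $1/4-\Theta(1/N)$, as is that of Rosar's more accurate restricted average. We design VOte-and-DAmp (VODA), a deterministic, payment-free, Bayesian truthful mechanism that strictly beats both for every agent number and all weights. For identical agents, its ratio is below $1/4-1/(5\sqrt N)$ for all $N\ge2$, and it improves PAID's factor against the median from 5/11 to 2/7. We prove that the best ratio over all truthful mechanisms is $1/4-3/(4\pi\sqrt N)+O(1/N)$ and that VODA attains this expansion. For $d$-dimensional models, we improve 1/4 to $1/(4d)$ and show that the best ratio for identical agents is $(1+o(1))(1-1/N)/(5d)$ as $d\to\infty$. Finally, we give guarantees for arbitrary priors and for unequal means.

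**KEYWORDS:** Truthful learning, Biased agents, Mechanism design without money.

## 1 INTRODUCTION

Banks, hospital networks and learning platforms often deploy one global model obtained by averaging their members' local models. Each member prefers a global model close to his own, and his data cannot be inspected. The system therefore needs an aggregation rule that makes honest reporting worthwhile, usually without payments.

In the distributed learning literature, Hao and Duan [6] formulate this problem and design the PAID mechanism, in which each agent names an interval containing his parameter. For uniform parameters with a common mean, their main result bounds PAID's error by 1/4 of the error of ignoring all reports. They also state a factor 2/7 against the weighted median. Their later paper [7] revises the median's error, and this factor becomes 5/11. For vector models, [6] suggests treating each coordinate separately.

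In the committee literature, Rosar [13] shows that averaging reports from an optimally restricted range beats the median. This rule also beats PAID (Section 3) and is the strongest scalar benchmark we know. Related studies cover two-agent procedures [3], binary messages in large populations [9], and majority voting on several issues [4]. Yet PAID and the restricted average both improve on 1/4 by only $\Theta(1/N)$, and both add up separate contributions from the agents. This raises our first question:

- *Q1. Can the system learn more by letting the agents' reports interact?*

A better mechanism would still leave open how much error truthfulness itself causes. Our second question is:

- *Q2. What is the smallest error of any truthful mechanism, and how does it depend on the agent number and the model dimension?*

Our main results are as follows.

- *A strictly better mechanism for every agent number:* In VODA, a moderate report damps the other agents' votes. VODA beats PAID and the restricted average under the hypotheses of the 1/4 bound in [6] (Proposition 5.1). For identical agents, its error is below $1/4-1/(5\sqrt N)$ times that of babbling and 2/7 times that of the median (Theorem 5.2).
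- *Matching lower bounds:* The optimal improvement on 1/4 is $3/(4\pi\sqrt N)+O(1/N)$, and we find its analogue for symmetric log-concave priors (Theorem 5.3). In dimension $d$, the optimal ratio has order $1/d$, and we find its asymptotic constant for every $N$ (Theorem 5.4). The lower bounds cover randomized and multi-round mechanisms.
- *General priors and unequal means:* With a common mean and inverse-variance weights, the sharp distribution-free ratio is 3/4. For uniform parameters with arbitrary means, ratio $12/(\pi^2d)$ is achievable (Section 6).

Several ingredients come from earlier work. Outcome variance serves as a substitute for money in [3, 5, 11], and convex potentials describe truthful rules in [10, 12]. Our lower bounds use the integration-by-parts method of multidimensional screening [12]. Adding normalized votes is studied in [2], and the benefit of linking many decisions is due to [8]. Our contributions are the damping construction, which controls variance without adding noise, and the explicit designs and dual solutions that give matching constants.

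Section 2 presents the model, and Section 3 the benchmarks. Sections 4 and 5 design and analyze VODA. Section 6 relaxes the distributional assumptions, and Section 7 concludes. The appendices contain the proofs.

## 2 SYSTEM MODEL & PROBLEM FORMULATION

### 2.1 System Model

We use the model of [6], with parameters in $\mathbb R^d$ and the Euclidean norm $|\cdot|$. There are $N\ge2$ agents with weights $w_i>0$ summing to one.

- Stage I: Agent $i$ privately observes his parameter $\theta_i$ and sends a report. The parameters are independent, with known densities $f_i$, means $\mu_i$ and finite variances $\sigma_i^2=\mathbb E|\theta_i-\mu_i|^2$.
- Stage II: The system outputs $\hat\theta\in\mathbb R^d$, and agent $i$ loses $|\theta_i-\hat\theta|^2$.

The system's mean square error (MSE) is
$$L=\mathbb E|\hat\theta-\bar\theta|^2,\qquad \bar\theta=\sum_iw_i\theta_i .$$

In the *uniform case*, $\theta_i$ is uniform on $[-B_i,B_i]^d$. For $d=1$, this is the setting of [6, Proposition 5.2] with the common mean shifted to zero. In the *homogeneous case*, we further have $w_i=1/N$ and a common $B_i$, scaled to 1.

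### 2.2 Truthful Mechanisms

A possibly randomized rule is *truthful* if, for each $i$ and all $t,t'$ in the support of $\theta_i$,
$$\mathbb E|t-\hat\theta(t,\theta_{-i})|^2\le\mathbb E|t-\hat\theta(t',\theta_{-i})|^2. \tag{1}$$
This is the Bayesian notion that PAID satisfies. Let $L_{\rm opt}$ be the infimum of $L$ over truthful rules. By the revelation principle, it bounds from below the MSE of every Bayesian equilibrium of every payment-free mechanism.

The system commits to its rule, as it does under the median and the restricted average. PAID has the additional feature that it needs no commitment, which our mechanisms do not share.

## 3 BENCHMARK SCHEMES

### 3.1 Babbling Equilibrium, Weighted Median and PAID

Under babbling, the system outputs $\sum_iw_i\mu_i$ and incurs $L_1=\sum_iw_i^2\sigma_i^2$. The errors of the other two schemes are known.

**Lemma 3.1** ([6, Lemma 5.1], [7, Lemma 3]). *In the uniform case, PAID applied to each coordinate has MSE*
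$$L_P=\sum_i\frac{1-w_i}{4-w_i}\,w_i^2\sigma_i^2 .$$
*In the homogeneous case with $d=1$, the median has MSE $L_2=L_1$ for even $N$ and $L_2=\frac{N-1}{N+2}L_1$ for odd $N$.*

### 3.2 Restricted Average

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For $\theta\sim U[-1,1]$ and $0<\epsilon<1$, integrating over $[0,\epsilon]$ and $[\epsilon,1]$ gives
$$\mathbb E\Big(\frac{1+\epsilon}2\operatorname{clip}(\theta/\epsilon)-\theta\Big)^2=\frac{\epsilon(1-\epsilon)^2+(1-\epsilon)^3}{12}=\frac{(1-\epsilon)^2}{12}. \tag{2}$$

In the weighted form of Rosar's rule [13], agent $i$ picks a vote in $[-b_i,b_i]^d$, where $b_i=B_iw_i/(2-w_i)$, and the system adds the votes. The others' votes have mean zero, so he picks the point nearest to $\theta_i$. Taking $\epsilon=w_i/(2-w_i)$ in (2) gives, in the uniform case,
$$L_R=\sum_i\Big(\frac{1-w_i}{2-w_i}\Big)^2w_i^2\sigma_i^2<L_P .$$
For homogeneous agents, both $L_P/L_1$ and $L_R/L_1$ equal $1/4-\Theta(1/N)$. At $N=3$, their ratios to the median are 5/11 and 2/5.

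## 4 OUR MECHANISM DESIGN: VODA

### 4.1 Introduction of the VODA Mechanism

An agent cares about both the mean and the variance of the global model. When contributions are simply added, he controls only the mean, so he exaggerates. We also give him some control over the variance.

In this subsection, the priors are symmetric about zero and have bounded support. Write $e(t)=t/|t|$, with $e(0)$ any fixed unit vector.

**Definition 4.1 (VOte-and-DAmp Mechanism VODA).**

- Step 1: For each agent, the system chooses an even convex function $U_i$ on $\mathbb R^d$ and a measurable subgradient $a_i$, called his *vote*. It computes
$$P_i(t)=2t\cdot a_i(t)-2U_i(t)-|a_i(t)|^2,\qquad c_i=\mathbb E[a_i(\theta_i)\cdot e(\theta_i)],\qquad s_i=\sum_{j\ne i}c_j^2 .$$
The votes are *admissible* if, for all $i$, we have $s_i>0$ and $\eta_i:=(\mathbb EP_i-\inf P_i)/s_i\le1$. The infimum is over the support.
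- Step 2: It chooses $\gamma_i\ge s_i-\mathbb EP_i$ such that $k_i(t)=\sqrt{(\gamma_i+P_i(t))/s_i}-1$ has mean zero.
- Step 3: Given reports $t_1,\dots,t_N$ from the supports, it outputs
$$\hat\theta=\sum_ia_i(t_i)+\sum_ik_i(t_i)\sum_{j\ne i}c_je(t_j). \tag{3}$$

A negative $k_i$ cancels part of the others' votes, whichever way they point. This rewards a moderate report with a less volatile global model. The output (3) is not confined to the range of the reports.

**Proposition 4.2.** *For admissible votes, VODA is well defined and truthful, and*
$$L\le\sum_i\Big(\mathbb E|a_i(\theta_i)-w_i\theta_i|^2+D_i\Big),\qquad D_i=\operatorname{Var}\sqrt{s_i+P_i-\mathbb EP_i}. \tag{4}$$
*The damping cost $D_i$ satisfies*
$$D_i\le\frac{\operatorname{Var}P_i}{(4-3\eta_i)s_i},\qquad D_i\le\frac{\operatorname{Var}P_i}{4s_i}+\frac{\mathbb E|P_i-\mathbb EP_i|^3}{s_i^2}. \tag{5}$$

The damping cost is quadratic in the variation of $P_i$. A little damping is therefore almost free, while it permits a first-order improvement of the votes.

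### 4.2 A Limit on All Truthful Mechanisms

To tell how close VODA is to the optimum, we use the following bound.

**Lemma 4.3.** *Suppose each $f_i$ is supported on a box and is bounded above and away from zero there. Let $J_i$ be a Lipschitz vector field whose normal component vanishes on the boundary of that box. Define*
$$g_i=1+\frac{\operatorname{div}J_i}{f_i},\quad \psi_i(t)=g_i(t)t+\frac{J_i(t)}{f_i(t)},\quad G=\sum_iw_ig_i(\theta_i),\quad\Psi=\sum_iw_i\psi_i(\theta_i).$$
*If $G$ is bounded below by a positive constant, then*
$$L_{\rm opt}\ge\mathbb E|\bar\theta|^2-\mathbb E\big[|\Psi|^2/G\big].$$

## 5 VODA PERFORMANCE ANALYSIS AND OPTIMALITY

### 5.1 Comparisons with the Benchmarks

We first allow arbitrary weights, ranges and dimensions.

**Proposition 5.1.** *In the uniform case, there are admissible votes for which*
$$L<\sum_i\min\Big\{\Big(\frac{1-w_i}{2-w_i}\Big)^2,\frac1{4d}\Big\}w_i^2\sigma_i^2 .$$
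*In particular, $L<L_R<L_P$ and $L<L_1/(4d)$.*

For homogeneous scalar agents, the improvement has an explicit size.

**Theorem 5.2.** *In the homogeneous case with $d=1$, for every $N\ge2$ there are explicit admissible votes for which*
$$\frac L{L_1}<\frac14-\frac1{5\sqrt N}\qquad\text{and}\qquad\frac L{L_2}<\frac27 .$$

Table 1 evaluates the bounds from the proof. VODA removes over 40% of PAID's error with two agents, and at least 29% with four.

**Table 1: MSE relative to babbling for homogeneous scalar agents.**

| $N$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| PAID | 0.143 | 0.182 | 0.200 | 0.231 | 0.248 |
| Restricted average | 0.111 | 0.160 | 0.184 | 0.224 | 0.247 |
| VODA, at most | 0.083 | 0.112 | 0.142 | 0.186 | 0.230 |

### 5.2 Optimality for Many Agents

The order $N^{-1/2}$ cannot be improved, and a smooth vote achieves its best constant. The result also covers symmetrically truncated normal priors.

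**Theorem 5.3.** *Fix $K\ge1$ and let $d=1$. Suppose $w_i\le K/N$, and each $f_i$ is even, log-concave and $K$-Lipschitz on its support $[-B_i,B_i]$, with values in $[1/K,K]$. Put $m_i=\mathbb E|\theta_i|$ and $\epsilon=(\sum_iw_i^2m_i^2)^{1/2}$. Then*
$$L_{\rm opt}=\sum_iw_i^2(\sigma_i^2-m_i^2)-\frac{4\epsilon}\pi\sum_iw_i^2m_i^2f_i(0)+O_K(N^{-2}). \tag{6}$$
*For large $N$, VODA with $U_i(t)=\frac2\pi w_im_i\,t\arctan(t/\epsilon)$ has an MSE with the same expansion. In the homogeneous case,*
$$\frac{L_{\rm opt}}{L_1}=\frac14-\frac3{4\pi\sqrt N}+O\Big(\frac1N\Big).$$

Under PAID and the restricted average, an agent reveals more than the sign of his parameter only when it lies within $O(1/N)$ of zero. Damping widens this informative region to order $N^{-1/2}$, the scale on which the global model fluctuates.

### 5.3 Optimality for High-Dimensional Models

**Theorem 5.4.** *In the homogeneous case, for all $N\ge2$ and $d\ge1$,*
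$$\frac{2(1-1/N)}{25d}\le\frac{L_{\rm opt}}{L_1}<\frac1{4d}.$$
*As $d\to\infty$, uniformly in $N\ge2$,*
$$\frac{L_{\rm opt}}{L_1}=(1+o(1))\frac{1-1/N}{5d},$$
*and VODA attains this asymptotic ratio.*

Coordinatewise PAID therefore loses a factor of order $d$. An agent mainly wants to exaggerate the length of his update, and in high dimension the system already knows that length accurately.

## 6 EXTENSION TO GENERAL PRIORS AND UNEQUAL MEANS

We first drop all assumptions on the shape of the priors. We use inverse-variance weights, as in the case study of [6]. These include equal weights for identically distributed agents.

**Proposition 6.1.** *Suppose the priors have a common mean and $w_i\propto1/\sigma_i^2$. A randomized truthful mechanism that uses only the mean and the variances achieves $L=\frac34L_1$. No smaller constant holds for all $N$ and all priors, even for bounded, symmetric, identically distributed scalar parameters.*

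We next drop the common mean. If the others' weighted mean lies far enough from an agent's range, PAID learns nothing from him [6, Proposition 4.6]. Suitably centered normalized votes avoid this failure in high dimension.

**Proposition 6.2.** *For arbitrary priors and weights, a deterministic truthful mechanism achieves*
$$L\le\sum_iw_i^2\sup_{p\in\mathbb R^d}\operatorname{Var}|\theta_i-p| .$$
*If each $\theta_i$ is uniform on a cube with arbitrary center and size, then $L\le12L_1/(\pi^2d)$.*

## 7 CONCLUSION

Letting moderate agents damp the others' votes strictly improves on PAID and the restricted average for every agent number. For homogeneous agents, it achieves the optimal $N^{-1/2}$ improvement on 1/4 and the optimal $1/d$ rate, each with the best asymptotic constant. The exact optimum for fixed $N$ and $d$ remains open.

## A PROOF OF PROPOSITION 4.2

*Existence.* At $\gamma=s_i-\mathbb EP_i$, admissibility gives $\gamma+P_i\ge0$, and Jensen's inequality gives $\mathbb E\sqrt{\gamma+P_i}\le\sqrt{s_i}$. This expectation is continuous and unbounded in $\gamma$, so $\gamma_i$ exists.

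*Orthogonality.* Write $a_j,k_j,e_j$ for the values at $\theta_j$. Almost everywhere, $a_j$ and $e_j$ are odd, while $k_j$ is even with mean zero. For $j\ne l$ and $j'\ne l'$, the expectation $\mathbb E[k_jk_{j'}e_l\cdot e_{l'}]$ vanishes if $l\ne l'$, by reversing the sign of $\theta_l$. It also vanishes if $l=l'$ and $j\ne j'$, by independence. So the products $k_je_l$ are mutually orthogonal. The same two arguments make them orthogonal to every function of a single parameter.

*Truthfulness.* If agent $i$ reports $t$ and the others are honest, then
$$\hat\theta=a_i(t)+\sum_{j\ne i}\big(a_j+k_i(t)c_je_j\big)+c_ie(t)\sum_{j\ne i}k_j+\sum_{j,l\ne i,\ j\ne l}c_lk_je_l .$$
The three sums are centered and mutually orthogonal. Since $|e(t)|=1$, the second moments of the last two terms do not depend on $t$. Also,
$$\mathbb E|a_j+k_i(t)c_je_j|^2=\mathbb E|a_j|^2-c_j^2+c_j^2(1+k_i(t))^2 .$$
Hence $\mathbb E\hat\theta=a_i(t)$ and, up to constants independent of $t$,
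$$\mathbb E|\hat\theta|^2=|a_i(t)|^2+s_i(1+k_i(t))^2+\text{const}=2t\cdot a_i(t)-2U_i(t)+\text{const}.$$
The agent's loss is therefore
$$|\theta_i|^2-2\big[U_i(t)+a_i(t)\cdot(\theta_i-t)\big]+\text{const}.$$
By convexity, the bracket is at most $U_i(\theta_i)$, with equality at $t=\theta_i$. This proves (1).

*Error.* Orthogonality gives $L=\sum_i(\mathbb E|a_i-w_i\theta_i|^2+s_i\mathbb Ek_i^2)$, and $s_i\mathbb Ek_i^2=\operatorname{Var}\sqrt{\gamma_i+P_i}$. Every difference $|\sqrt{\gamma+p}-\sqrt{\gamma+p'}|$ is nonincreasing in $\gamma$, so this variance is at most $D_i$. This proves (4).

Put $Y=P_i-\mathbb EP_i$ and $u=\max(-Y,0)/s_i\in[0,\eta_i]$. Since $\sqrt{1-u}\ge1-u$,
$$D_i\le\mathbb E\big(\sqrt{s_i+Y}-\sqrt{s_i}\big)^2\le\mathbb E\frac{Y^2}{s_i(1+\sqrt{1-u})^2}\le\mathbb E\frac{Y^2}{s_i(4-3u)}.$$
The two bounds in (5) follow from $u\le\eta_i$ and from $1/(4-3u)\le1/4+u$ on $[0,1]$. □

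## B PROOF OF LEMMA 4.3

Take a truthful rule with finite MSE. Then $\mathbb E|\hat\theta|^2<\infty$, and by (1) every type has finite loss. Fix $i$ and define
$$\alpha(t)=\mathbb E\hat\theta(t,\theta_{-i}),\qquad u(t)=2t\cdot\alpha(t)-\mathbb E|\hat\theta(t,\theta_{-i})|^2 .$$
Condition (1) says that $u(t)\ge u(t')+2\alpha(t')\cdot(t-t')$. Thus $u$ is convex and bounded below on the box, with $\nabla u=2\alpha$ almost everywhere. It is bounded above by $|t|^2$.

Integration by parts along coordinate lines has no boundary terms and gives $\int u\operatorname{div}J_i=-2\int\alpha\cdot J_i$. Equivalently,
$$\mathbb E\big[(g_i-1)|\hat\theta|^2\big]=2\,\mathbb E\big[(\psi_i-\theta_i)\cdot\hat\theta\big].$$
Multiplying by $w_i$ and summing yields
$$L=\mathbb E|\bar\theta|^2+\mathbb E\big[G|\hat\theta|^2-2\Psi\cdot\hat\theta\big].$$
The last integrand is at least $-|\Psi|^2/G$. □

## C PROOF OF PROPOSITION 5.1

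**Lemma C.1.** *For $\theta$ uniform on $[-1,1]^d$, the variance $V_d=\operatorname{Var}|\theta|$ satisfies $V_d\le1/12$ and $V_d\le1/15+O(1/d)$.*

*Proof.* For $d=1,2,3$, the values of $\mathbb E|\theta|$ are [1]
$$\tfrac12,\qquad\tfrac13\big(\sqrt2+\ln(1+\sqrt2)\big)>0.765,\qquad\tfrac{\sqrt3}4+\tfrac12\ln(2+\sqrt3)-\tfrac\pi{24}>0.96 .$$
Each gives $V_d=d/3-(\mathbb E|\theta|)^2\le1/12$.

For an even Lipschitz $F$ and $t\sim U[-1,1]$, expansion in Legendre polynomials gives $\operatorname{Var}F\le\frac16\mathbb E[(1-t^2)F'(t)^2]$. Indeed, the first nonconstant even polynomial has eigenvalue 6. We apply this to each coordinate $t_k$ of $\theta$ and use the Efron–Stein inequality:
$$V_d\le\frac{1-R}6,\qquad R=\mathbb E\frac{\sum_kt_k^4}{\sum_kt_k^2}.$$

The maximum of the $|t_k|$ has second moment $d/(d+2)$. Dividing the other absolute coordinates by it gives independent $u_1,\dots,u_{d-1}\sim U[0,1]$, which are independent of the maximum. With $A=1+\sum_ku_k^4$, the Cauchy–Schwarz inequality gives
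$$R=\frac d{d+2}\,\mathbb E\frac A{1+\sum_ku_k^2}\ge\frac{3d\,(\mathbb E\sqrt A)^2}{(d+2)^2}=\frac{3d}{(d+2)^2}\Big(\frac{d+4}5-\operatorname{Var}\sqrt A\Big).$$
As $A\ge1$, we have $\operatorname{Var}\sqrt A\le\frac14\operatorname{Var}A=4(d-1)/225$. Hence $R\ge\frac{d(41d+184)}{75(d+2)^2}$, which is at least $1/2$ for $d\ge4$. Also, $\operatorname{Var}\sqrt A\le\operatorname{Var}A/\mathbb EA<1$ gives $R\ge3/5-O(1/d)$. □

Each agent has two candidate votes with constant $P_i$, both subgradients of even convex functions.

- The projection from Section 3.2 has $\mathbb E|a_i-w_i\theta_i|^2=(\frac{1-w_i}{2-w_i})^2w_i^2\sigma_i^2$.
- The normalized vote $w_i\mathbb E|\theta_i|\,e(t)$ has $\mathbb E|a_i-w_i\theta_i|^2=w_i^2B_i^2V_d\le w_i^2\sigma_i^2/(4d)$.

Let $a_i^0$ be the better one, and let $L^0>0$ be the sum of the resulting errors. Use the votes $a_i(t)=(1-\tau)a_i^0(t)+\tau w_it$. As $\tau\downarrow0$, each $s_i$ has a positive limit and each $P_i$ has oscillation $O(\tau)$. So the votes are admissible for small $\tau>0$, and (4)–(5) give
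$$L\le(1-\tau)^2L^0+O(\tau^2)<L^0 .\qquad\square$$

## D PROOF OF THEOREM 5.2

Let $w=1/N$. Every agent uses $a(t)=bq(t)$, where $q(t)=\operatorname{clip}(t/\epsilon)$ and $0<b<\epsilon<1$. With $U(0)=0$, direct integration gives
$$P=b(\epsilon-b)q^2,\qquad s=(N-1)b^2\Big(1-\frac\epsilon2\Big)^2,$$
$$\mathbb Eq^2=1-\frac{2\epsilon}3,\qquad\operatorname{Var}(q^2)=\frac{8\epsilon}{15}\Big(1-\frac{5\epsilon}6\Big).$$

*Comparison with babbling.* Put $x=N^{-1/2}\le1/\sqrt2$, $\epsilon=2x/3$ and $b=w(1+\epsilon)/2$. Then
$$\zeta:=1-b/\epsilon=1-\tfrac34x-\tfrac12x^2\in(0,1-x^2].$$
Since $(1+\epsilon)(1-\epsilon/2)^2\ge1-2\epsilon/3$,
$$\eta\le\frac{2\epsilon\zeta}{1-x^2}\le\frac{4x}3<1 .$$
Thus the votes are admissible, and
$$(1-x^2)(1-\tfrac34\eta)\ge M:=1-x^2-x\zeta>0 .$$
We also have $1-5\epsilon/6\le\frac{25}{24}(1-\epsilon/2)^2$, as the difference is $(1-5\epsilon/2)^2/24$. Substituting into (2), (4) and the first bound in (5), with $L_1=w/3$, gives
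$$\frac L{L_1}\le\frac14\Big(1-\frac{2x}3\Big)^2+\frac{10x\zeta^2}{81M}. \tag{7}$$
The right side is below $1/4-x/5$ exactly when $(54-45x)M>50\zeta^2$. Expanding,
$$(54-45x)M-50\zeta^2=4(1-3x)^2+x^2\Big(\frac{139}8+\frac34x-35x^2\Big).$$
The last bracket is concave and is positive at $x=0$ and $x=1/\sqrt2$. This proves the first claim.

*Comparison with the median.* For even $N$, we have $L_2=L_1$ and are done. For odd $N$, Lemma 3.1 shows that it suffices to have
$$(N+2)\Big(\frac1{28}+\frac1{5\sqrt N}\Big)\ge\frac67 .$$
The left side increases for $N\ge2$ and exceeds 0.87 at $N=5$.

For $N=3$, we instead take $\epsilon=2/5$ and $b=2/9$. Then $\mathbb E(3a-\theta)^2=19/675$, $s=128/2025$, $P/s=5q^2/8$ and $\eta=11/24$. The damping cost is $D=s(1-I^2)$, where
$$I=\mathbb E\sqrt{\frac{13}{24}+\frac58q^2}=\frac45\sqrt{\frac76}+\frac{13}{120}\sqrt{\frac85}\operatorname{arsinh}\sqrt{\frac{15}{13}}>0.9919 .$$
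By (4),
$$\frac L{L_1}\le\frac{19}{225}+\frac{128}{75}(1-I^2)<0.112 .$$
This is below $1/4-1/(5\sqrt3)$. As $L_2=\frac25L_1$, it also gives $L/L_2<0.28<2/7$. Table 1 uses this bound for $N=3$ and (7) otherwise. □

## E PROOF OF THEOREM 5.3

All implied constants depend only on $K$, and we may assume that $N$ is large. The hypotheses give $B_i,m_i=\Theta(1)$, $\epsilon^2=\Theta(1/N)$ and $w_i=O(\epsilon^2)$. Put
$$\Lambda=\frac2\pi\sum_iw_i^2m_i^2f_i(0)=O(\epsilon^2).$$
Then (6) reads $L_{\rm opt}=L_1-\epsilon^2-2\Lambda\epsilon+O(\epsilon^4)$. We omit the index $i$ when treating one agent.

### E.1 Preliminary Integrals

Define
$$\varphi(z)=\frac1{1+z^2},\qquad\chi(z)=\frac2\pi(z\arctan z)'=\frac2\pi\big(\arctan z+z\varphi(z)\big).$$
Then $\chi'=4\varphi^2/\pi>0$, and $0\le1-\chi(z)=O((1+z)^{-3})$ for $z\ge0$. We have $\int_0^\infty\varphi^2=\int_0^\infty z^2\varphi^2=\pi/4$ and $(\pi\chi/2)^2=(z\arctan^2z)'+z^2\varphi^2$. It follows that
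$$\int_0^\infty(1-\chi)=\frac2\pi,\qquad\int_0^\infty(1-\chi^2)=\frac3\pi,\qquad\int_0^\infty(1-\chi)^2=\frac1\pi. \tag{8}$$
If $p(z)=O((1+z)^{-3})$ and $\ell$ is bounded and Lipschitz, the substitution $t=\epsilon z$ gives
$$\int_0^Bp(t/\epsilon)\ell(t)\,dt=\epsilon\,\ell(0)\int_0^\infty p+O(\epsilon^2). \tag{9}$$

### E.2 Upper Bound

The stated $U$ is even and convex, with vote $a(t)=wm\chi(t/\epsilon)$. By (8)–(9),
$$\mathbb E[\theta\chi(\theta/\epsilon)]=m+O(\epsilon^2),\qquad\mathbb E\chi(\theta/\epsilon)^2=1-\frac6\pi f(0)\epsilon+O(\epsilon^2).$$
Therefore
$$\sum_i\mathbb E(a_i-w_i\theta_i)^2=L_1-\epsilon^2-3\Lambda\epsilon+O(\epsilon^4). \tag{10}$$

Likewise $c=wm(1+O(\epsilon))$, so $s=\epsilon^2(1+O(\epsilon))$. With $\varphi$ and $\chi$ evaluated at $t/\epsilon$,
$$P=\frac4\pi wm\epsilon(1-\varphi)-w^2m^2\chi^2=\text{const}-\frac4\pi wm\epsilon\,\varphi\,(1+O(\epsilon)).$$
Here we used $1-\chi^2=O(\varphi)$ and $w=O(\epsilon^2)$. Thus $\eta=O(\epsilon)$, and the votes are admissible.

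Applying (9) to $\varphi^2$ gives $\operatorname{Var}P\le\frac8\pi w^2m^2f(0)\epsilon^3(1+O(\epsilon))$. By (5), $\sum_iD_i\le\Lambda\epsilon+O(\epsilon^4)$. Adding (10) proves the upper bound.

### E.3 Lower Bound

Let $A=\arctan(B/\epsilon)=\pi/2+O(\epsilon)$. For $0<t\le B$, define
$$J_0(t)=\frac1t\int_0^t(m-r)f(r)\,dr,\qquad J(t)=J_0(t)-mf(0)\Big(1-\frac{\arctan(t/\epsilon)}A\Big).$$
Then $J(0+)=J(B)=0$. We extend $J$ as an odd function.

*Checking the hypotheses of Lemma 4.3.* Differentiation and integration by parts give
$$g_0(t):=1+\frac{J_0'(t)}{f(t)}=\frac1{t^2f(t)}\int_0^trf(r)\Big(1+m\frac{f'(r)}{f(r)}\Big)dr .$$
By evenness and log-concavity, the bracket is nonincreasing and at most 1. Its average over $[0,t]$ with weight $rf(r)$ is thus at least its average over $[0,B]$, which equals $2Bf(B)$. Also $1/2\le\int_0^trf(r)\,dr/(t^2f(t))\le K^2/2$. Hence
$$\frac1{2K^2}\le Bf(B)\le g_0\le\frac{K^2}2 .$$
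So $J$ is Lipschitz. For $t>0$, using $\psi=t+(tJ)'/f$, we obtain
$$g=g_0+\frac{mf(0)}{A\epsilon f(t)}\varphi(t/\epsilon),\qquad\psi=m-\frac{mf(0)}{f(t)}\Delta(t),\qquad\Delta(t)=1-\frac\pi{2A}\chi(t/\epsilon).$$
In particular, $G\ge1/(2K^2)$.

*Moments for one agent.* We have $\int_0^B\Delta=0$ and $\Delta=1-\chi(t/\epsilon)+O(\epsilon)$. By (8)–(9),
$$\mathbb E\psi^2=m^2+2m^2f(0)^2\int_0^B\frac{\Delta^2}f=m^2+\frac2\pi m^2f(0)\epsilon+O(\epsilon^2),\qquad\mathbb E|\psi^2-m^2|=O(\epsilon). \tag{11}$$
Moreover, $\mathbb Eg=1$, $g=O(1/\epsilon)$ and $\mathbb Eg^2=2m^2f(0)/(\pi\epsilon)+O(1)$.

*Combining the agents.* The variable $X=G-1$ is a sum of independent centered terms, each bounded by $O(\epsilon)$, and
$$\mathbb EX^2=\Lambda/\epsilon+O(\epsilon^2)=O(\epsilon).$$
It follows that $\mathbb EX^3=O(\epsilon^2)$ and $\mathbb EX^4=O(\epsilon^2)$. The identities
$$\frac1G=1-X+\frac{X^2}G=1-X+X^2-X^3+\frac{X^4}G$$
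now give $\mathbb E[1/G]=1+\Lambda/\epsilon+O(\epsilon^2)$, and $\mathbb E[1/G\mid\theta_i]=1+O(\epsilon)$ uniformly in $\theta_i$.

Since each $\psi_i$ is odd and each $g_i$ is even, the cross terms of $\Psi^2/G$ have mean zero. By (11),
$$\mathbb E\frac{\Psi^2}G=\epsilon^2\,\mathbb E\frac1G+\sum_iw_i^2\,\mathbb E\frac{\psi_i^2-m_i^2}G=\epsilon^2+2\Lambda\epsilon+O(\epsilon^4).$$
Lemma 4.3 completes the proof of (6). For the homogeneous case, substitute $m_i=f_i(0)=1/2$ and $\sigma_i^2=1/3$. □

## F PROOF OF THEOREM 5.4

Write $w=1/N$ and $v=1-w\ge1/2$, so that $L_1=wd/3$. Proposition 5.1 gives the bound $1/(4d)$.

### F.1 Asymptotic Upper Bound

Put $m=\mathbb E|\theta|$ and $\delta=|\theta|-m$. Since $\big||\theta|-\sqrt{d/3}\big|\le\big||\theta|^2-d/3\big|/\sqrt{d/3}$, Hoeffding's inequality bounds each moment of $\delta$ uniformly in $d$. Lemma C.1 gives $m^2=d/3-V_d\ge d/4$.

Take $U(t)=wvm|t|+w^2|t|^2/2$. Then $a=w(m+w\delta)e(\theta)$, and
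$$\mathbb E|a-w\theta|^2=w^2v^2V_d,\qquad s=wvm^2,\qquad P=w^2v\big(2m\delta+(1+w)\delta^2\big).$$
We have $P\ge-sw/(1+w)\ge-s/3$ and $\mathbb EP=sw(1+w)V_d/m^2\le s/4$, so the votes are admissible. The second bound in (5) gives $D\le w^3v(V_d+O(d^{-1/2}))$. By (4) and Lemma C.1,
$$L\le wv\big(1/15+O(d^{-1/2})\big),$$
uniformly in $N$.

### F.2 Lower Bounds

Fix $0<\kappa<1$. We apply Lemma 4.3 with $J=fH$, where
$$H(t)_k=\frac\kappa{2d}t_k(1-t_k^2),\qquad h(t)=\operatorname{div}H(t)=\frac\kappa{2d}\sum_{k=1}^d(1-3t_k^2)\ge-\kappa .$$
Write $h_i,H_i$ for the values at $\theta_i$. Then $X:=G-1=w\sum_ih_i$ and $G\ge1-\kappa$. Integrating polynomials gives $\mathbb Eh=0$ and
$$\mathbb E[\theta\cdot H]=\frac\kappa{15},\qquad\mathbb E[h|\theta|^2]=-\frac{2\kappa}{15},\qquad\mathbb Eh^2=\frac{\kappa^2}{5d},$$
$$\mathbb E[h^2|\theta|^2]=\frac{\kappa^2}{15}+\frac{4\kappa^2}{105d},\qquad\mathbb E[h\,\theta\cdot H]=-\frac{\kappa^2}{105d},\qquad\mathbb E|H|^2=\frac{2\kappa^2}{105d}.$$

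Let $Q=\Psi-G\bar\theta$. Expanding $|\Psi|^2/G$ in Lemma 4.3 gives
$$L_{\rm opt}\ge\mathbb E\big[X|\bar\theta|^2-2\bar\theta\cdot(\Psi-\bar\theta)\big]-\mathbb E\frac{|Q|^2}G=\frac{2\kappa wv}{15}-\mathbb E\frac{|Q|^2}G. \tag{12}$$
The terms of
$$Q=w\sum_i(vh_i\theta_i+H_i)-w^2\sum_{i\ne j}h_i\theta_j$$
are orthogonal, by the argument in Appendix A. Using $4v^2+2w\le4v$, we get
$$\mathbb E|Q|^2=\kappa^2w\Big(\frac v{15}+\frac{4v^2+2w}{105d}\Big)\le\frac{\kappa^2wv}{15}\Big(1+\frac4{7d}\Big). \tag{13}$$
For $\kappa=1/3$, the bound $G\ge2/3$ and (12)–(13) give $L_{\rm opt}/L_1\ge17v/(210d)>2v/(25d)$.

For the sharp constant, write $Q=w\sum_i(h_i\theta_i+H_i)-X\bar\theta$. The independent centered vectors $h_i\theta_i+H_i$ have bounded fourth moments, because $\mathbb Eh^4=O(d^{-2})$, $|\theta|^2\le d$ and $|H|\le1$. Also $\mathbb EX^4=O(w^2d^{-2})$ and $|\bar\theta|^2\le d$. Hence $\mathbb E|Q|^4=O(w^2)$.

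Since $1/G\le1+|X|/(1-\kappa)$, the Cauchy–Schwarz inequality gives $\mathbb E[|Q|^2/G]\le\mathbb E|Q|^2+O_\kappa(wd^{-1/2})$. By (12)–(13),
$$\frac{L_{\rm opt}}{L_1}\ge\frac v{5d}\big(2\kappa-\kappa^2-O_\kappa(d^{-1/2})\big),$$
uniformly in $N$. Let $d\to\infty$ and then $\kappa\uparrow1$. □

## G PROOF OF PROPOSITION 6.1

*Upper bound.* Shift the mean to zero. The weights satisfy $w_i\sigma_i^2=L_1$ for every $i$. Let $\xi$ be an independent, uniformly random unit vector. The system outputs
$$\hat\theta=\frac12\sum_iw_it_i+\sqrt W\,\xi,\qquad W=\frac{L_1}2\prod_i\Big(\frac{w_i}2+\Big(1-\frac{w_i}2\Big)\frac{|t_i|^2}{\sigma_i^2}\Big).$$
Each factor is positive and has mean one under honest reporting. The part of agent $i$'s loss that depends on his report $t$ is
$$-w_i\theta_i\cdot t+\frac{w_i^2}4|t|^2+\frac{w_i}2\Big(1-\frac{w_i}2\Big)|t|^2=\frac{w_i}2\big(|t-\theta_i|^2-|\theta_i|^2\big).$$
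So the rule is truthful, and $L=L_1/4+\mathbb EW=3L_1/4$.

*Lower bound.* Take identical agents with $f(t)\propto\min(1,|t|^{-3})$ on $[-B,B]$, where $B>1$. Their variance $\sigma^2$ tends to infinity with $B$. Fix $0<\delta<1$. Let $J(t)=(1-\delta)\int_t^Bf$ on $[1,B]$ and $J(t)=tJ(1)$ on $[0,1]$, extended as an odd function.

For $|t|<1$, we have $g\ge1$ and $|\psi|\le2$. For $|t|>1$, we have $g=\delta$ and $|\psi|\le(1+\delta)|t|/2$, because $\int_{|t|}^Bf\le|t|f(t)/2$. As $N\to\infty$, $G\to1$ in probability while $G\ge\delta$. By symmetry and bounded convergence,
$$N\,\mathbb E[\Psi^2/G]=\mathbb E[\psi_1^2/G]\to\mathbb E\psi^2\le4+(1+\delta)^2\sigma^2/4 .$$
Lemma 4.3 gives $\liminf_NL_{\rm opt}/L_1\ge1-(1+\delta)^2/4-4/\sigma^2$. Let $\delta\downarrow0$ and $B\to\infty$. □

## H PROOF OF PROPOSITION 6.2

Let $\bar\mu=\sum_iw_i\mu_i$. The map
$$p\mapsto\bar\mu-w_i\,\mathbb E|\theta_i-p|\;\mathbb Ee(\theta_i-p)$$
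is continuous because $\theta_i$ has a density. It maps the closed ball with center $\bar\mu$ and radius $w_i\mathbb E|\theta_i-\bar\mu|/(1-w_i)$ into itself. By Brouwer's theorem, it has a fixed point $p_i$. With $r_i=\mathbb E|\theta_i-p_i|$, the system outputs
$$\hat\theta=\bar\mu+\sum_iw_ir_i\big(e(t_i-p_i)-\mathbb Ee(\theta_i-p_i)\big).$$

Given agent $i$'s report $t$, the output has mean $p_i+w_ir_ie(t-p_i)$ and a variance that does not depend on $t$. This mean lies on a fixed sphere about $p_i$, and honest reporting selects a point of that sphere nearest to $\theta_i$. So the rule is truthful.

Put $Z_i=(r_i-|\theta_i-p_i|)\,e(\theta_i-p_i)$. Then $\hat\theta-\bar\theta=\sum_iw_i(Z_i-\mathbb EZ_i)$, and independence gives
$$L\le\sum_iw_i^2\,\mathbb E|Z_i|^2=\sum_iw_i^2\operatorname{Var}|\theta_i-p_i| .$$
On a cube of side $2B_i$, the Poincaré inequality states that $\operatorname{Var}F\le(4B_i^2/\pi^2)\,\mathbb E|\nabla F|^2$. Applying it to $F(t)=|t-p_i|$ and using $\sigma_i^2=dB_i^2/3$ proves the last claim. □
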